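# A Short Proof of the Gating Polytope Theorem for Dead-Time–Constrained Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Jorgensen and Johnson that the gating frequencies achievable by a detector with dead time form an explicit convex polytope. The proof consists of an induction on time and the strong law of large numbers for iid variables. It inverts no matrix and uses no martingale estimate. It also gives slightly more: the target frequency is met in expectation in every time bin, starting with the first. The same ideas shorten the proofs that adaptive gating attains the oracle design and that free-running is optimal among pre-planned schedules when the pile-up is at most $\log 2$.

## 1. Introduction

A single-photon detector that records a photon is blind for a fixed *dead time* afterwards. In a periodic experiment such as lidar, it can therefore pay to keep the detector closed at uninformative phases so that it is ready at informative ones. The asymptotic estimation error depends on such a *gating rule* only through the vector $\gamma$ of long-run opening frequencies of the phases [2]. Jorgensen and Johnson [1, Theorem 3.1] determined which vectors $\gamma$ can occur: they form a polytope $\{\gamma\ge0:A\gamma\le\mathbf 1\}$. This is the theorem that turns gating design into a convex optimization problem.

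In this paper, we give a short proof of that theorem (Section 3.1). The original proof fixes a periodic rule and solves for its frequencies. This requires a maximum principle to invert a family of cyclic matrices, martingale estimates with boundary corrections, and a separate positivity argument [1, Lemmas A.1–A.2 and Section A.2]. We alter that rule in the bins of one initial dead time, so that the probability of opening equals the target in *every* bin. There is then no system of equations to solve.

More precisely, an induction fixes the expected value of each gate. Cutting time after photon-free stretches then splits the process into iid pieces, so the frequencies converge to these expected values. We also use these two ideas to reprove the theorems of [1] on adaptive gating (Section 3.2) and on the optimality of free-running (Section 4). In the latter, a second induction replaces Brouwer's fixed-point theorem and gives a comparison at each finite time. All three theorems are proved at their original strength, and no result of [1] or [2] is assumed.

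### 1.1. Related work

Dividing a target probability by the probability that a resource is available is a known device in online allocation. A version appears in Alaei's magician problem [3]. Dickerson et al. [4] use it for reusable resources, with constraints of the same form as (3.2) below, and Basu et al. [5] use it for fixed blocking times. These works treat several competing resources and realize a fraction of the target. Our Lemma 3.2 is the lossless single-resource version, and we claim no novelty for the device itself.

Polytopes of limiting frequencies are also known for general Markov decision processes [6], and Ref. 2 obtains the free-running frequencies from a finite Markov chain. We use neither theory, only a classical renewal argument.

Several ingredients come from [1]. These are the periodic opening probabilities, the observation that a photon-free stretch resets the detector, the quadratic penalty that selects one oracle design, and the averaging over cyclic shifts with its bounds on unused availability. Our contribution is to combine them with exact tracking, which makes the steady-state analysis of [1] unnecessary for these three theorems.

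### 1.2. Notation

Phase indices are taken modulo $K$, and vector inequalities hold entrywise. We write $\succeq$ for the Loewner order and set $\operatorname{tr}(X^{-1})=+\infty$ for singular $X\succeq0$. With this convention, $X\mapsto\operatorname{tr}(X^{-1})$ is convex and nonincreasing on the positive-semidefinite cone [7, Chapter 3].

## 2. Detection with dead time

### 2.1. The observation model

We use the model of [1, 2], with period $K\ge1$ and dead time $D\ge0$, both in bins. Photon arrivals are independent variables
$$
Z_t\sim\mathrm{Ber}(p_t(\theta)),\qquad p_t(\theta)=1-e^{-\lambda_t(\theta)}<1,
$$
where $\lambda_t(\theta)\ge0$ is $K$-periodic in $t$ and $\theta\in\Theta\subseteq\mathbb R^d$. It is convenient to define $Z_t$ for all $t\in\mathbb Z$. The gate is $G_t\in\{0,1\}$ and the recorded detection is $Y_t=G_tZ_t$. Both are zero for $t<0$.

**Definition 2.1.** The process $(G_t,Y_t)_{t\ge0}$ is a *dead-time event detection (DED) process* if the following hold.

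- $Y_t=1$ forces $G_{t+1}=\dots=G_{t+D}=0$.
- $G_t$ is a function of earlier observations and of randomization that is independent of the photons and whose law does not depend on $\theta$.
- For each $\theta\in\Theta$ and each phase $r$, the average
$$
\frac1L\sum_{\ell=0}^{L-1}G_{r+\ell K}\tag{2.1}
$$
converges in $P_\theta$-probability to a constant $\gamma_r(\theta)$, the *gating frequency*.

### 2.2. Availability and resets

Detections are more than $D$ bins apart. Hence $C_t:=1-\sum_{u=1}^DY_{t-u}$ is the indicator that the detector is available, and $G_t\le C_t$. Write $g_t:=\mathbb E\,G_t$. Since $G_t$ is independent of $Z_t$,
$$
\Pr(C_t=1)=1-\sum_{u=1}^Dp_{t-u}\,g_{t-u}.\tag{2.2}
$$

A *plan* is a random binary sequence $(H_t)$. It drives the detector through $G_t=C_tH_t$. *Free-running* is the plan $H_t\equiv1$.

Call $t$ a *reset* if $Z_{t-1}=\dots=Z_{t-D}=0$. In terms of the *pile-up* $\rho:=\max_r\sum_{u=1}^D\lambda_{r-u}$,
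$$
\Pr(t\text{ is a reset})\ge e^{-\rho}>0.\tag{2.3}
$$
At a reset $t\ge0$ we have $C_t=1$. Under any plan, the gates from $t$ onward are then those of a fresh detector started at $t$, so they are determined by $(H_v,Z_v)_{v\ge t}$.

## 3. Optimal gating

### 3.1. The polytope of gating frequencies

Define the matrix $A(\theta)$ and the polytope $\mathcal P(\theta)\subseteq[0,1]^K$ by
$$
(A(\theta)\gamma)_r=\gamma_r+\sum_{u=1}^Dp_{r-u}(\theta)\gamma_{r-u},\qquad
\mathcal P(\theta)=\{\gamma\ge0:A(\theta)\gamma\le\mathbf1\}.\tag{3.1}
$$

**Theorem 3.1** ([1, Theorem 3.1]). *Fix $\theta_0\in\Theta$. The gating frequencies $\gamma(\theta_0)$ of every DED process lie in $\mathcal P(\theta_0)$. Conversely, every $\gamma\in\mathcal P(\theta_0)$ is the vector of gating frequencies of some DED process under $P_{\theta_0}$.*

The construction opens an available detector with probability equal to the target divided by the availability. Let $U_0,U_1,\dots$ be iid uniform variables on $[0,1]$, independent of the photons.

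**Lemma 3.2** (Exact tracking). *Fix $p$ and $n\le\infty$. Put $x_t=0$ for $t<0$, and suppose that*
$$
0\le x_t\le s_t:=1-\sum_{u=1}^Dp_{t-u}\,x_{t-u}\qquad(0\le t<n).\tag{3.2}
$$
*Then $s_t\ge e^{-\rho}$ for every integer $0\le t\le n$. Moreover, the plan $H_t=\mathbb 1\{U_t\le x_t/s_t\}$ gives $g_t=x_t$ for all $t<n$.*

*Proof.* Suppose that $g_v=x_v$ for all $v<t$. Then $s_t=\Pr(C_t=1)\ge e^{-\rho}$ by (2.2) and (2.3). If $t<n$, the variable $U_t$ is independent of $C_t$, so $g_t=s_t\cdot x_t/s_t=x_t$. ∎

*Proof of Theorem 3.1.* **Necessity.** By (2.2) and $G_t\le C_t$,
$$
g_t+\sum_{u=1}^Dp_{t-u}\,g_{t-u}\le1.\tag{3.3}
$$
By bounded convergence, the phase averages of $g_t$ tend to the gating frequencies. Averaging (3.3) over $t\equiv r$ therefore gives $(A\gamma)_r\le1$.

**Sufficiency.** Let $\gamma\in\mathcal P(\theta_0)$ and put $x_t=\gamma_{t\bmod K}$ for $t\ge0$. Condition (3.2) holds with $p=p(\theta_0)$, because omitting the terms with $t-u<0$ only increases $s_t$. Use the plan of Lemma 3.2. It is causal, respects the dead time, and satisfies
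$$
\mathbb E_{\theta_0}G_t=\gamma_{t\bmod K}\qquad\text{for every }t\ge0.\tag{3.4}
$$
It remains to show that (2.1) converges to a constant under each $P_\theta$. At $\theta_0$, that constant must then be $\gamma_r$, by (3.4) and bounded convergence.

Divide time into frames of $N$ bins, where $N\ge D$ is a positive multiple of $K$. Cut after each frame that contains no photon. The inputs $(U_t,Z_t)$ of the frames are iid, and each frame is photon-free with positive probability. Every cut is a reset at phase $0$, and the opening probabilities $x_t/s_t$ are $K$-periodic for $t\ge D$. The pieces between consecutive cuts are therefore iid, each with a geometric number of frames.

Let $T$ count the periods in a piece and $V\le T$ its openings at phase $r$. By the strong law of large numbers, (2.1) tends almost surely to $\mathbb E_\theta V/\mathbb E_\theta T$ along the cuts. The ratio of consecutive cut times tends to $1$, so the same limit holds along all $L$. ∎

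**Remark 3.3.** For $t\ge D$, our rule has the opening probabilities
$$
\alpha_r(\theta_0,\gamma):=\frac{\gamma_r}{1-\sum_{u=1}^Dp_{r-u}(\theta_0)\gamma_{r-u}},\qquad r=t\bmod K,\tag{3.5}
$$
whose denominators are positive by Lemma 3.2. The *$\alpha$-scheme* of [1] uses (3.5) from time $0$. Its pieces have the same law as ours, so it attains $\gamma$ too. The cutting argument also applies to free-running, for which (3.3) is an equality. This gives $A\gamma^{\mathrm{fr}}=\mathbf1$, which is [1, Corollary 3.2].

### 3.2. Attaining the oracle adaptively

The Fisher information rate of a design $\gamma$ is
$$
\mathcal I(\theta;\gamma)=\frac1K\sum_r\gamma_r\mathcal I_r(\theta),\qquad
\mathcal I_r=\frac{1-p_r}{p_r}\nabla\lambda_r\nabla\lambda_r^\top .
$$
An *oracle design* at $\theta$ is a minimizer of $\operatorname{tr}(\mathcal I(\theta;\gamma)^{-1})$ over $\mathcal P(\theta)$. The following algorithm of [1] learns such a design from the data. It is specified by an open set $\tilde U\subseteq\operatorname{int}\Theta$ and maps $\alpha^{(m)}:\tilde U\to[0,1]^K$.

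**Algorithm 3.1** (Adaptive gating). For $m=1,2,\dots$:

1. Stay closed for $\lceil D/K\rceil$ periods. In the next period, open only at an independent uniform phase $S_m$, and record the outcome $X_m$.
2. Compute a maximum likelihood estimate $\hat\theta_m\in\Theta$ from $(S_i,X_i)_{i\le m}$.
3. Set $\alpha_m=\alpha^{(m)}(\hat\theta_m)$ if $\hat\theta_m\in\tilde U$, and $\alpha_m=0$ otherwise.
4. For $m$ periods, use the plan $H_t=\mathbb 1\{U_t\le(\alpha_m)_{t\bmod K}\}$.

**Theorem 3.4** ([1, Theorem 3.3]). *Let $\Theta$ be compact, and let each $\lambda_r$ be positive on $\Theta$ and $C^3$ on a neighborhood of it. For every $\theta\in\tilde U$, assume that $\sum_r\mathcal I_r(\theta)\succ0$ and that no other $\eta\in\Theta$ has $\lambda(\eta)=\lambda(\theta)$. Then the maps $\alpha^{(m)}$ can be chosen so that, for every $\theta\in\tilde U$, the averages (2.1) of Algorithm 3.1 converge in $L^1(P_\theta)$ to an oracle design at $\theta$.*

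The proof is in Appendix A. Once the $\alpha_m$ converge, the algorithm agrees with the rule of Theorem 3.1 in all but a vanishing fraction of bins. No estimate of the frequencies within a block is needed.

## 4. When can a planned schedule beat free-running?

Closing a gate loses a chance to observe now and improves availability later. The next result shows that, at moderate pile-up, closures spread evenly in time help in no bin at all.

**Proposition 4.1.** *Let $H$ be a plan independent of the photons, with $a\le\Pr(H_t=0)\le b$ for all $t\ge0$, where $a\ge0$ and $b>0$. If $\rho\le\log(1+a/b)$, then $g_t\le g_t^{\mathrm{fr}}$ for all $t\ge0$.*

*Proof.* Put $x_t=g_t^{\mathrm{fr}}-g_t$. Subtracting the identities (2.2) for the two detectors gives
$$
x_t+\sum_{u=1}^Dp_{t-u}\,x_{t-u}=\Pr(C_t=1,\ H_t=0)\in[ae^{-\rho},\,b].\tag{4.1}
$$
The lower bound holds because resets are independent of the plan.

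Suppose that $x_v\ge0$ for all $v<t$. By the upper bound in (4.1), the sequence $(x_v/b)_{v<t}$ satisfies (3.2) with $n=t$. Lemma 3.2 then gives $\sum_up_{t-u}x_{t-u}\le b(1-e^{-\rho})$. Hence $x_t\ge ae^{-\rho}-b(1-e^{-\rho})\ge0$. ∎

An unknown delay spreads the closures of any schedule in just this way. A *pre-planned schedule* is a plan $(H_t)_{t\in\mathbb Z}$ that is independent of the photons and whose period vectors $(H_{\ell K},\dots,H_{\ell K+K-1})$ form a stationary ergodic sequence. Its law $\mathsf Q$ does not depend on the parameter. Its gating frequencies exist by Lemma B.1.

Let $\Delta$ be the bin width. For each delay $\tau\in[0,K\Delta)$, we are given probabilities $p_r(\tau)\in[0,1)$ and matrices $J_r(\tau)\succeq0$ with $\sum_rJ_r(\tau)\succ0$. Write $\gamma_r(\mathsf Q;\tau)$ for the gating frequencies and $\rho(\tau)$ for the pile-up at delay $\tau$. Set
$$
\mathcal I_\tau(\mathsf Q)=\frac1K\sum_r\gamma_r(\mathsf Q;\tau)J_r(\tau),\qquad
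\mathcal L_{\mathsf Q}(\tau)=\operatorname{tr}\bigl(\mathcal I_\tau(\mathsf Q)^{-1}\bigr),\qquad
\rho_\star=\sup_{\omega\in[0,\Delta)}\rho(\omega).
$$

**Theorem 4.2** ([1, Theorem 4.5]). *Suppose that $p_r(\omega+j\Delta)=p_{r-j}(\omega)$ and $J_r(\omega+j\Delta)=J_{r-j}(\omega)$ for all $\omega\in[0,\Delta)$ and $0\le j,r<K$.*

*(i) Let $\pi$ be a bounded prior density with essential bounds $\pi_{\min}$ and $\pi_{\max}$. If $\rho_\star\le\log(1+\pi_{\min}/\pi_{\max})$, then free-running minimizes $\int\mathcal L_{\mathsf Q}(\tau)\pi(\tau)\,d\tau$ among pre-planned schedules.*

*(ii) If $\rho_\star\le\log2$, then free-running minimizes both the uniform average and the supremum of $\mathcal L_{\mathsf Q}(\tau)$ among pre-planned schedules.*

The proof, given in Appendix B, applies Proposition 4.1 to a randomly shifted schedule.

## 5. Discussion

The constraints defining the polytope are already exact at finite times. By (3.3) and Lemma 3.2, a sequence $(x_t)$ is the sequence of expected gates of a causal rule if and only if it satisfies (3.2). Periodicity enters Theorem 3.1 only in the passage from expectations to frequencies. Similarly, Proposition 4.1 needs neither stationarity nor ergodicity of the plan.

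We have not revisited the regret bound, the optimality certificate, the attenuation results, or the numerical designs of [1]. Some of these use the invertibility of $A$, which our arguments neither need nor prove.

## Appendix A. Proof for adaptive gating

### A.1. Plans that rarely disagree

**Lemma A.1.** *Let plans $H$ and $H'$, which may depend on the photons, drive two detectors exposed to the same photons. Suppose that $\frac1n\sum_{t<n}\Pr(H_t\ne H'_t)\to0$. If the averages (2.1) converge in probability for one detector, then they converge in $L^1$ to the same limits for the other.*

*Proof.* Fix $k\ge1$ and let $t\ge kD$. If $[t-kD,t]$ contains a reset and the plans agree on this interval, then $G_t=G'_t$. The times $t-jD$, $0\le j<k$, are resets independently of one another. By (2.3),
$$
\Pr(G_t\ne G'_t)\le(1-e^{-\rho})^k+\sum_{v=t-kD}^t\Pr(H_v\ne H'_v).
$$
Average over $t$ and then let $k\to\infty$. This gives $\frac1n\sum_{t<n}\mathbb E|G_t-G'_t|\to0$. The claim follows because the averages are bounded. ∎

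### A.2. Proof of Theorem 3.4

Put $\phi(\eta,\gamma)=1/\operatorname{tr}(\mathcal I(\eta;\gamma)^{-1})$ and $\varepsilon_m=m^{-1/4}$. For $\eta\in\tilde U$, choose a maximizer $\gamma^{(m)}(\eta)$ of
$$
F_m(\eta,\gamma):=\phi(\eta,\gamma)-\varepsilon_m\|\gamma\|_2^2
$$
over $\mathcal P(\eta)$. Define $\alpha^{(m)}(\eta)=\alpha(\eta,\gamma^{(m)}(\eta))$ by (3.5). With fixed tie-breaking, $\hat\theta_m$ takes finitely many values, so no measurability question arises.

The map $X\mapsto1/\operatorname{tr}(X^{-1})$ is continuous and nondecreasing on the positive-semidefinite cone. Its derivative along the identity is $\operatorname{tr}(X^{-2})/(\operatorname{tr}X^{-1})^2\le1$, so it is $1$-Lipschitz in the operator norm. In particular, the maximizers above exist.

Fix $\theta\in\tilde U$ and a closed ball $B\subset\tilde U$ centered at $\theta$. The functions $F_m$ are Lipschitz on $B\times[0,1]^K$, uniformly in $m$. The polytope $\mathcal P(\theta)$ contains $\mathbf 1/(D+1)$, which has finite loss. The oracle designs are therefore the maximizers of $\phi(\theta,\cdot)$, and they form a nonempty compact convex set. Let $\gamma^\dagger$ be its unique point of least Euclidean norm.

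**Step 1. The pilot estimate.** Each probe follows at least $D$ closed bins, so the pairs $(S_i,X_i)$ are iid on $2K$ points. Let $\mu_\eta$ be their law at parameter $\eta$, and let $\hat\mu$ be the empirical law of the first $m$ pairs. Maximum likelihood and the inequality $\log z\le z-1$ give
$$
\mathrm{KL}(\hat\mu\,\|\,\mu_{\hat\theta_m})\le\mathrm{KL}(\hat\mu\,\|\,\mu_\theta)\le\sum_z\frac{(\hat\mu(z)-\mu_\theta(z))^2}{\mu_\theta(z)}.
$$
The right side has mean $(2K-1)/m$. Pinsker's inequality $\|\mu-\nu\|_1^2\le2\,\mathrm{KL}(\mu\|\nu)$, applied to both divergences, yields $\|p(\hat\theta_m)-p(\theta)\|_2=O_P(m^{-1/2})$.

Moreover, $\|\eta-\theta\|_2\le c\,\|p(\eta)-p(\theta)\|_2$ on $\Theta$ for some constant $c$. Near $\theta$, this holds because $\sum_r\mathcal I_r(\theta)\succ0$ makes the Jacobian of $p$ injective. Elsewhere it holds by compactness and identifiability. Thus $\delta_m:=\|\hat\theta_m-\theta\|_2=o_P(\varepsilon_m)$, and we may restrict to the event $\hat\theta_m\in B$.

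**Step 2. The opening probabilities.** Division by $1+D\|p(\hat\theta_m)-p(\theta)\|_\infty$ maps each of $\mathcal P(\hat\theta_m)$ and $\mathcal P(\theta)$ into the other, and it moves points by $O(\delta_m)$. Let $y_m\in\mathcal P(\theta)$ be the image of $\gamma^{(m)}(\hat\theta_m)$. Comparing $\gamma^{(m)}(\hat\theta_m)$ with the image of $\gamma^\dagger$ gives $F_m(\theta,y_m)\ge F_m(\theta,\gamma^\dagger)-O(\delta_m)$. That is,
$$
0\le\phi(\theta,\gamma^\dagger)-\phi(\theta,y_m)\le\varepsilon_m\bigl(\|\gamma^\dagger\|_2^2-\|y_m\|_2^2\bigr)+O(\delta_m).
$$
Hence $\phi(\theta,y_m)\to\phi(\theta,\gamma^\dagger)$ in probability, and $\|y_m\|_2^2\le\|\gamma^\dagger\|_2^2+o_P(1)$. Since $\mathcal P(\theta)$ is compact and $\gamma^\dagger$ is unique, $y_m\to\gamma^\dagger$ in probability. The same then holds for $\gamma^{(m)}(\hat\theta_m)$. By continuity of (3.5) and boundedness,
$$
\mathbb E_\theta\|\alpha_m-\alpha(\theta,\gamma^\dagger)\|_\infty\to0.\tag{A.1}
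$$

**Step 3. The frequencies.** Run the rule of Theorem 3.1 for $\gamma^\dagger$ alongside the algorithm, with the same $Z_t$ and $U_t$. For $t\ge D$ in the $m$th block of $m$ periods, $U_t$ is independent of $\alpha_m$. The two plans therefore differ at $t$ with probability at most the expectation in (A.1). The pilot intervals have density zero, since the first $M$ iterations last order $M^2$ bins and contain $O(M)$ pilot bins. Lemma A.1 completes the proof. ∎

## Appendix B. Proof for free-running optimality

### B.1. Existence of the frequencies

We use two standard facts [8, Chapter 2]. The product of an ergodic system with an iid shift is ergodic. In an ergodic system, time averages of a bounded measurable function converge almost surely to its mean.

**Lemma B.1.** *For a pre-planned schedule, the averages (2.1) converge almost surely to constants.*

*Proof.* Almost surely, resets occur arbitrarily far in the past and in the future. Let $G^*_t$ be the gate at time $t$ of a fresh detector started at the last reset at or before $t$. Then $G_t=G^*_t$ from the first nonnegative reset onward. Also, $G^*_{r+\ell K}$ is one fixed function of $(H,Z)$ shifted by $\ell$ periods. The two facts above give the limit $\mathbb E\,G^*_r$. ∎

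### B.2. Proof of Theorem 4.2

Let $S=\sum_{r=0}^{K-1}\Pr(H_r=0)$. If $S=0$, the schedule is free-running, so assume $S>0$. Fix $\omega\in[0,\Delta)$ and a probability vector $(w_j)_{0\le j<K}$ with
$$
\rho(\omega)\le\log(1+w_{\min}/w_{\max}).
$$
Draw $\xi\sim w$ independently of everything else, and use the plan $H_{t+\xi}$ at delay $\omega$. By stationarity,
$$
w_{\min}S\le\Pr(H_{t+\xi}=0)\le w_{\max}S,
$$
so Proposition 4.1 applies.

Given $\xi=j$, relabel time $t$ as $t+j$. Since $p_t(\omega)=p_{t+j}(\omega+j\Delta)$, we obtain the experiment at delay $\omega+j\Delta$, driven by $H$ with its first $j$ gates closed. By Lemma A.1, closing these gates does not change the frequencies. Averaging $g_t\le g_t^{\mathrm{fr}}$ over $t\equiv r$ therefore gives
$$
\sum_jw_j\,\gamma_{r+j}(\mathsf Q;\omega+j\Delta)\le\gamma_r(\mathsf Q^{\mathrm{fr}};\omega).
$$
Multiply by $J_r(\omega)=J_{r+j}(\omega+j\Delta)$ and sum over $r$ to get
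$$
\sum_jw_j\,\mathcal I_{\omega+j\Delta}(\mathsf Q)\preceq\mathcal I_\omega(\mathsf Q^{\mathrm{fr}}).
$$
The same relabeling shows that $\mathcal I_{\omega+j\Delta}(\mathsf Q^{\mathrm{fr}})$ does not depend on $j$. Convexity and monotonicity of $\operatorname{tr}(X^{-1})$ now give
$$
\sum_jw_j\,\mathcal L_{\mathsf Q}(\omega+j\Delta)\ \ge\ \mathcal L_{\mathsf Q^{\mathrm{fr}}}(\omega)\ =\ \sum_jw_j\,\mathcal L_{\mathsf Q^{\mathrm{fr}}}(\omega+j\Delta).\tag{B.1}
$$

For (i), take $w_j=\pi(\omega+j\Delta)/z(\omega)$ whenever $z(\omega):=\sum_j\pi(\omega+j\Delta)$ is positive. For almost every such $\omega$, we have $w_{\min}/w_{\max}\ge\pi_{\min}/\pi_{\max}$. Multiplying (B.1) by $z(\omega)$ and integrating over $[0,\Delta)$ proves the claim.

For (ii), the statement on the average is (i) with a constant density. For the supremum, take $w$ uniform. Then (B.1) gives $\sup_\tau\mathcal L_{\mathsf Q}(\tau)\ge\mathcal L_{\mathsf Q^{\mathrm{fr}}}(\omega)=\mathcal L_{\mathsf Q^{\mathrm{fr}}}(\omega+j\Delta)$ for every $\omega$ and $j$. ∎

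## References

[1] F. J. N. Jorgensen and S. G. Johnson, *Optimal gating for dead-time-constrained single-photon detectors*, arXiv:2610.17421, 2026.

[2] F. J. N. Jorgensen and S. G. Johnson, *Fundamental bounds and efficient estimation for dead-time-constrained event detection, with application to single-photon lidar*, arXiv:2605.23210, 2026.

[3] S. Alaei, *Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers*, arXiv:1106.0961, 2011.

[4] J. P. Dickerson, K. A. Sankararaman, A. Srinivasan, and P. Xu, *Allocation problems in ride-sharing platforms: Online matching with offline reusable resources*, Proc. AAAI, 2018; arXiv:1711.08345.

[5] S. Basu, O. Papadigenopoulos, C. Caramanis, and S. Shakkottai, *Contextual blocking bandits*, arXiv:2003.03426, 2020.

[6] S. Mannor and J. N. Tsitsiklis, *On the empirical state-action frequencies in Markov decision processes under general policies*, Math. Oper. Res., 30 (2005), pp. 545–561.

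[7] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[8] M. Einsiedler and T. Ward, *Ergodic Theory with a View towards Number Theory*, Springer, 2011.
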